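\documentclass[]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\reals}{\mathbb R}
\newcommand{\ints}{\mathbb Z}
\def\cX{\mathcal X}\def\cV{\mathcal V}\def\cW{\mathcal W}
\def\cC{\mathcal C}\def\cG{\mathcal G}\def\cK{\mathcal K}
\def\Nin{N_{\mathrm{in}}}\def\Nout{N_{\mathrm{out}}}
\DeclareMathOperator{\SNR}{SNR}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\Ent}{Ent}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{RANSAC Is Nearly Optimal for Robust Subspace Recovery\\ under the Exponential Time Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine, almost exactly, the worst-case running time of robust subspace recovery (RSR) when the inliers are in general position on a $d$-dimensional subspace and a constant fraction of the points are adversarial. RANSAC solves this problem in time $2^{O(d)}$. We show that, under the randomized Exponential Time Hypothesis, no algorithm solves it in time $2^{d/\log\log\cdots\log d}$, for any fixed number of logarithms. The bound holds for every fixed positive fraction of outliers and every fixed ratio $N/d\ge4$ of sample size to dimension, even if the outliers are also in general position. It extends to approximate recovery, to affine subspaces, and to every equivariant regression estimator with a constant breakdown point. Known reductions that create a large sparsity gap over the reals use tensor powers, which increase the dimension polynomially. Our reduction has almost linear size. Its main tool is a test of whether a long vector is Boolean that uses a constant number of quadratic forms of almost constant rank.
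\end{abstract}

\section{Introduction}

This paper concerns the computational cost of robust subspace recovery (RSR). In the noiseless form of the problem, a dataset $\cX\subset\reals^D$ of $N$ points consists of $\Nin$ inliers, which lie on an unknown $d$-dimensional linear subspace $L_*$, and $\Nout$ outliers, which an adversary places anywhere else. The task is to find $L_*$. The ratio $\SNR=\Nin/\Nout$ is called the signal-to-noise ratio.

Maunu and Lerman~\cite{ML19} studied this problem for inliers in general position, meaning that any $d$ of them are linearly independent. They showed that $L_*$ is identifiable as soon as $\Nin>\Nout+d-1$, so a constant SNR is enough in principle. They also showed that RANSAC, which repeatedly fits a subspace to a random minimal sample, recovers $L_*$ throughout this range. At constant SNR, however, it needs exponentially many trials, and their efficient guarantees require an SNR that grows almost linearly with $d$. They attributed this gap to computational hardness and asked how the performance of RANSAC fits with the known hardness results.

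We ask whether the exponential cost is necessary. NP-hardness alone cannot answer this, since it is compatible with a running time such as $2^{d^{0.01}}$. There are also reasons to hope for a speedup. RANSAC treats the data as an abstract matroid, whereas real data can be rescaled, reweighted and passed to convex programs. The promise is very strong as well: one subspace may contain $99.9\%$ of the points while every competitor contains at most $d$ of them.

We show that, in the worst case, these advantages are worth almost nothing. Under a standard hypothesis about 3-SAT, the exponent $d$ of RANSAC cannot be divided by any iterated logarithm of $d$.

Section~\ref{subsec:background} sets up the problem, Section~\ref{subsec:contributions} states the result and outlines the proof, and Section~\ref{subsec:notation} collects notation.

\subsection{Necessary Background}
\label{subsec:background}

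A lower bound is stronger when it applies to a smaller class of inputs. We therefore restrict to hyperplanes, $D=d+1$, and to datasets that have no degeneracy other than $L_*$.

\begin{definition}[Generic instances]\label{def:instance}
Let $s\ge2$ and $C\ge4$ be integers. An \emph{$(s,C)$-instance} is a set $\cX\subset\ints^{d+1}$ of $N=Cd$ points for which there is a $d$-subspace $L_*$ with the following properties. The points on $L_*$ (inliers) and off $L_*$ (outliers) satisfy $\Nin\ge s\Nout>0$, and any $d+1$ points that are not all inliers are linearly independent.
\end{definition}

In such an instance the inliers are in general position, and every $d$-subspace other than $L_*$ contains at most $d$ points. Both general position conditions of~\cite{ML19} therefore hold. So does their identifiability condition, since $\Nin-\Nout\ge N/3>d$. A random $d$-subset of $\cX$ consists of inliers with probability at least
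\begin{equation}\label{eq:ransac}
\Big(1-\frac{\Nout}{N-d}\Big)^d\ \ge\ \Big(1-\frac{4}{3(s+1)}\Big)^d\ \ge\ e^{-2d/s}.
\end{equation}
RANSAC thus finds $L_*$ after at most $e^{2d/s}$ trials on average.

We use the randomized \emph{Exponential Time Hypothesis} (ETH)~\cite{IP01}. It states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $v$ variables in time $O(2^{cv})$. By the sparsification lemma~\cite{IPZ01}, one gets an equivalent statement if $v$ counts variables and clauses together.

\subsection{Contributions of This Work}
\label{subsec:contributions}

\begin{theorem}\label{thm:main}
Fix integers $s\ge2$, $C\ge4$ and $j\ge1$. Under ETH, no randomized algorithm that runs in time $2^{d/\log^{(j)}d}$ times a polynomial in the input length outputs $L_*$ with probability at least $2/3$ on every $(s,C)$-instance.
\end{theorem}

Here $\log^{(j)}$ is the $j$-fold iterated logarithm. The proof encodes the unique solution of a hard problem as a sparse Boolean vector. It then builds a linear space, of almost the same size, in which this solution gives the only sparse direction. There are three ingredients.

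\begin{enumerate}
\item We impose linear constraints under which the vectors with any given small support form a space of constant dimension. The right-hand sides depend on the unknown solution, but they have few enough possible values to be enumerated (Section~\ref{sec:linear}).
\item We replace the equations $x_i^2=x_i$ by a constant number of quadratic equations of almost constant rank. These are built from random primes by Chinese remaindering and digit decomposition. This is the main new step (Section~\ref{sec:test}).
\item Since the ranks are small, the new equations can be linearized by multiplying the unknown vector by a few linear forms, instead of by all of its own coordinates. We then convert the resulting linear space into a dataset (Section~\ref{sec:dataset}).
\end{enumerate}

Section~\ref{sec:review} first discusses earlier work. After the proof, Section~\ref{sec:comparison} compares the theorem with known guarantees, Section~\ref{sec:general} gives three extensions, and Section~\ref{sec:conclusion} lists what remains open.

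\subsection{Notation}
\label{subsec:notation}

We write $[m]=\{1,\dots,m\}$ and $\supp u$ for the set of nonzero coordinates of $u$. The function $\log$ has base two, and $\Ent$ is the binary entropy function. The largest principal angle between two subspaces is $\theta_1(\cdot,\cdot)$. We use the Schwartz--Zippel lemma~\cite{Sch80}: a nonzero polynomial of degree $e$ vanishes at a uniformly random point of a grid of side $z$ with probability at most $e/z$.

\section{Review of Related Work}
\label{sec:review}

A broad survey of RSR appears in~\cite{LM18}. Here we discuss only work that bears on running time.

RANSAC is due to Fischler and Bolles~\cite{FB81} and was analyzed for RSR in~\cite{AW17,ML19}. Chen, Ma and Fattahi~\cite{CMF25} gave a faster variant that tolerates noise, but it is still exponential in $d$. For data in general position, Hardt and Moitra~\cite{HM13} recover $L_*$ in polynomial time when $\SNR>d/(D-d)$, and Tyler's M-estimator succeeds in the same range~\cite{Zha16,LZ26}. For hyperplanes this requires $\SNR>d$. Constant SNR can be handled in polynomial time when the inliers are sufficiently many samples from a Gaussian or a similar distribution~\cite{RY20,BK21}.

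On the negative side, Khachiyan~\cite{Kha95} proved that finding a hyperplane through many points is NP-hard, and Hardt and Moitra~\cite{HM13} proved hardness below their threshold under the Small Set Expansion hypothesis. Lower bounds are also known for particular robust estimators~\cite{Ber06}, for consensus maximization~\cite{CCN18}, and for principal component analysis with outliers~\cite{SFGP19}. These results do not provide the promise of Definition~\ref{def:instance}, under which the optimum is unique and far ahead of every competitor.

A hyperplane that contains most of $\cX$ corresponds to a sparse vector in the row space of the data matrix. The work closest to ours is that of Bhattiprolu, Guruswami, Lee and Ren~\cite{BGLR25}, who showed that the sparsest vector in a real subspace is NP-hard to approximate within any constant factor. They observe that a sparse matrix whose rows and columns lie in the kernel of a suitable random matrix has low rank, and they use this to linearize quadratic equations. We borrow this plan. Their reduction at least squares the dimension and then takes tensor powers, so it does not give a nearly exponential bound. It also does not provide uniqueness. See~\cite{SVP26} for recent work on the approximation factors of such problems. Kudria and Luo~\cite{KL26} recently proved NP-hardness of the unique shortest vector problem, and of bounded distance decoding at every fixed fraction of the minimum distance.

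Several other ideas in the proof are borrowed. Fixing the syndrome of an unknown sparse vector goes back to the reductions of Dumer, Micciancio and Sudan~\cite{DMS03} and of Khot~\cite{Kho05}. Peeling on an expander is standard in the theory of expander codes~\cite{SS96}. The digit decomposition in Lemma~\ref{lem:pack} is the device used for key switching in homomorphic encryption~\cite{BGV12}. Writing a moment functional as a combination of point evaluations, as in Proposition~\ref{prop:code}, is familiar from truncated moment problems~\cite{CF96}. To our knowledge, the low-rank test and the resulting reduction of almost linear size are new.

\section{Linear Constraints That Confine Sparse Vectors}
\label{sec:linear}

This section sets up the linear part of the reduction. Section~\ref{subsec:start} describes the starting problem and fixes the constants. Sections~\ref{subsec:expander} and~\ref{subsec:few} then introduce two random matrices. The first controls very small sets of coordinates, and the second controls sets a constant factor larger than the support of the solution.

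\subsection{The Starting Problem}
\label{subsec:start}

A \emph{zero-one system} is a system of linear equations with integer coefficients in unknowns $z\in\{0,1\}^n$. All systems below have description length polynomial in $n$.

\begin{lemma}\label{lem:start}
Suppose that, for every $\delta>0$, a randomized algorithm running in time $O(2^{\delta n})$ solves every uniquely solvable zero-one system with probability at least $1/2$. Then ETH is false.
\end{lemma}

\begin{proof}
Replace each clause with literals $l_1,l_2,l_3$ by the equation $l_1+l_2+l_3=1+y+y'$, where $y,y'$ are new unknowns. The number $n$ of unknowns is linear in the number of variables and clauses. Give the unknowns independent uniform weights in $[2n]$. If there is a solution, the isolating lemma~\cite{MVV87} says that the solution of least weight is unique with probability at least $1/2$. For each of the $2n^2+1$ possible values of this weight, add the corresponding equation, run the algorithm and check its output. A constant number of repetitions decides satisfiability.
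\end{proof}

Fix integers $K\ge1$ and $J\ge2$ and a number $\delta>0$. Choose a rational $\theta\in(0,1/130]$ with $32\Ent(65\theta)\le\delta$. Next choose an integer $\mu$ so large that $M=2^\mu$ and $A=\lceil\ln(44M)/\theta\rceil$ satisfy
\begin{equation}\label{eq:mu}
M\ge\max(K+1,\,300/\theta),\qquad 2(K+1)\log(275A)\le\delta\mu .
\end{equation}
This is possible because $A$ grows only linearly with $\mu$. Finally, set
\[
R=\lceil 44M(K+1)/\theta\rceil,\qquad B=R(R+1)/2,\qquad b=2\lceil M/(64\theta)\rceil .
\]
All of these are constants. Implied constants below may depend on them, and $n$ is assumed to be sufficiently large.

Take a uniquely solvable zero-one system. By adding unknowns that are forced to be zero, which at most doubles $n$, we may assume that $n=\mu k$ with $k$ a power of two. Split the unknowns into $k$ groups of size $\mu$, and encode each group by the indicator vector of its value in $\{0,1\}^M$. The solution becomes a vector $x^*\in\{0,1\}^m$ with exactly $k$ ones, where $m=kM$.

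We work with vectors $c=(c_0,x)\in\reals\times\reals^m$, write $c_i=x_i$ for $i\in[m]$, and put $c^*=(1,x^*)$. Each original unknown is a linear function of $x$. The \emph{basic equations} say that the $M$ coordinates of each group sum to $c_0$, and that the original equations hold with their right-hand sides multiplied by $c_0$. Their only Boolean solution with $c_0=1$ is $c^*$.

The reduction will use some integers that depend on $x^*$ and on its own random choices. We call these integers \emph{advice}. The final algorithm tries every possible value of the advice. We therefore analyze the construction only for the correct value, and keep count of the possibilities.

\subsection{Peeling Small Sets}
\label{subsec:expander}

Let $a=16\mu$. Form $a$ groups of $\lceil64\theta k\rceil$ rows. In each of $m$ columns, place a single one in each group, independently and uniformly, and set the other entries to zero. Then split each row into as few rows as possible with at most $b/2$ ones each. Call the resulting matrix $H_1$. Splitting adds at most $2m/b\le64\theta k$ rows to each group, so $H_1$ has at most $130\theta ak$ rows.

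\begin{lemma}\label{lem:expander}
With probability at least $0.99$, every set $S$ of at most $\theta k$ columns meets at least $\frac78a|S|$ rows of $H_1$.
\end{lemma}

\begin{proof}
Splitting cannot reduce the number of rows met, so we consider the matrix before splitting. Let $|S|=\sigma$ and reveal the $a\sigma$ ones of $S$ in turn. Each lands in a row already met with conditional probability at most $\sigma/(64\theta k)$. Failure requires $a\sigma/8=2\mu\sigma$ such events, so its probability is at most
\[
\binom{a\sigma}{a\sigma/8}\Big(\frac{\sigma}{64\theta k}\Big)^{2\mu\sigma}\le\Big(\frac{\sigma}{2\theta k}\Big)^{2\mu\sigma}.
\]
There are at most $(em/\sigma)^\sigma$ sets of size $\sigma$. The total failure probability is therefore at most $\sum_{\sigma\ge1}(e/(\theta M))^\sigma<0.01$.
\end{proof}

Assume from now on that this event holds. For $|S|\le\theta k$, at least $2\cdot\frac78a|S|-a|S|=\frac34a|S|$ rows meet $S$ exactly once. Hence at least three quarters of the elements of $S$ have a \emph{private row}, that is, a row that contains them and no other element of $S$.

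Given $E\subset[m]$ with $|E|\le\theta k$, we \emph{peel} $E$ in rounds. Each round removes all elements that have a private row with respect to the current set. Let $\dep(i)$ be the round in which $i$ is removed, and put $\dep(i)=0$ for $i\notin E$. At most $4^{-e}|E|$ elements survive $e$ rounds, so
\begin{equation}\label{eq:depth}
\sum_{i\in[m]}\dep(i)\le\tfrac43|E|.
\end{equation}
Moreover, each $i\in E$ lies in a row of $H_1$ whose other elements all have smaller depth.

The vector $H_1x^*$ is part of the advice. Its entries are nonnegative integers with sum $ak$. Its number of possible values is thus at most
\begin{equation}\label{eq:advice1}
\binom{2ak}{\lfloor130\theta ak\rfloor}\le2^{2ak\Ent(65\theta)}\le2^{\delta n}.
\end{equation}

\subsection{Sparse Solutions Take Few Values}
\label{subsec:few}

Put $k'=(K+1)k$. Let $H_2$ have $2k'$ independent rows, each a sum of $AM$ independent, uniformly chosen coordinate vectors of $\reals^m$.

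Call a subspace $\cW\subset\reals^m$ \emph{simple} if there is a set $E$ with $|E|\le\theta k$ such that the coordinate functionals $u\mapsto u_i$, $i\notin E$, include at most $R-1$ distinct nonzero functionals on $\cW$. A subspace of a simple space is simple.

\begin{lemma}\label{lem:simple}
With probability at least $1-2^{-k'}$, the space $\{u:\supp u\subset T,\ H_2u=0\}$ is simple for every $T\subset[m]$ of size $k'$.
\end{lemma}

\begin{proof}
Let $\cW$ be supported on $T$ and not simple. We first bound the probability that a random row annihilates $\cW$. Pick $u\in\cW$ at which distinct coordinate functionals take distinct values and nonzero ones do not vanish. Remove from $\supp u$ the positions of its $R-1$ most frequent nonzero values. The remaining set $I$ has more than $\theta k$ elements, and no value occurs on it more than $k'/R$ times.

The probability that none of the $AM$ draws falls in $I$ is at most $e^{-\theta A}$. Otherwise, condition on which draws fall in $I$, and on all draws except the first of these. That draw is uniform on $I$, and only one value of $u$ there makes the row orthogonal to $u$. So the row annihilates $\cW$ with probability at most
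\[
e^{-\theta A}+\frac{k'}{R\theta k}\le\frac1{22M}.
\]

Now fix $T$, start from $\reals^T$ and impose the rows one at a time. If the final space is not simple, then none of the earlier spaces is. The dimension drops at most $k'$ times, so at least $k'$ rows annihilate a current space that is not simple. This has probability at most $4^{k'}(22M)^{-k'}$. There are at most $(eM)^{k'}$ choices of $T$, and $4e/22<1/2$.
\end{proof}

The vector $H_2x^*$ is also part of the advice. Each of its entries has mean $A$, so their sum is at most $200Ak'$ with probability at least $0.99$. We assume this event and that of Lemma~\ref{lem:simple}. By~\eqref{eq:mu}, the number of values to try is at most
\begin{equation}\label{eq:advice2}
\binom{200Ak'+2k'}{2k'}\le(275A)^{2k'}\le2^{\delta n}.
\end{equation}

Let $\cV$ be the space of vectors $c=(c_0,x)$ that satisfy the basic equations together with
\[
H_1x=c_0H_1x^*,\qquad H_2x=c_0H_2x^*.
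\]
Call $T\subset[m]$ \emph{admissible} if $|T|=k'$ and $T\supset\supp x^*$. For such $T$, put $\cV_T=\{(c_0,x)\in\cV:\supp x\subset T\}$. This space contains $c^*$.

\begin{lemma}\label{lem:frame}
Let $T$ be admissible. There are a set $E$ with $|E|\le\theta k$ and an integer matrix $U$ with $R$ columns whose range contains $\cV_T$. Row $0$ of $U$ is $(1,0,\dots,0)$. The entries of row $i\in[m]$ have absolute value at most $b^{\dep(i)}$, where the depths come from peeling $E$. In particular, $\dim\cV_T\le R$.
\end{lemma}

\begin{proof}
For $c\in\cV_T$, the vector $u=x-c_0x^*$ is supported on $T$ and satisfies $H_1u=0$ and $H_2u=0$. Lemma~\ref{lem:simple} gives a set $E$ and functionals $y_1,\dots,y_{R-1}$ of $u$ such that each $u_i$ with $i\notin E$ is zero or one of these functionals. For $i\in E$, a private row expresses $-u_i$ as a sum of fewer than $b$ coordinates of smaller depth. By induction, $u_i$ is a fixed integer combination of $y_1,\dots,y_{R-1}$ with coefficients at most $b^{\dep(i)}$ in absolute value. Since $x_i=c_0x_i^*+u_i$, this gives $c=U(c_0,y_1,\dots,y_{R-1})^\top$ with $U$ as stated.
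\end{proof}

\section{A Low-Rank Test for Boolean Vectors}
\label{sec:test}

It remains to enforce the equations
\[
q_i(c):=c_i(c_i-c_0)=0,\qquad i\in[m].
\]
Linearizing them directly, through the matrix $cc^\top$, would square the dimension. This section compresses them first. Section~\ref{subsec:pack} gives the basic compression step, Section~\ref{subsec:tree} applies it recursively, and Sections~\ref{subsec:primes} and~\ref{subsec:testguarantee} prove that the result is sound.

By a \emph{form of rank $\rho$} we mean an expression $f(c)=\sum_{e=1}^\rho(\alpha_e^\top c)(\beta_e^\top c)$ with integer vectors $\alpha_e,\beta_e$. For a symmetric matrix $X$ we put $f[X]=\sum_e\alpha_e^\top X\beta_e$, so that $f[cc^\top]=f(c)$. Congruences between forms refer to the matrix $\sum_e\alpha_e\beta_e^\top$, and $\|f\|$ is the sum of the absolute values of the entries of this matrix.

\subsection{Packing Many Equations into One}
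\label{subsec:pack}

Chinese remaindering merges many forms into a single form of the same rank, which vanishes at $c^*$ modulo a large integer $Q$. To obtain an equation over the reals we must know the quotient by $Q$. This quotient has about $\log Q$ bits, which is too many to enumerate. The next lemma shortens it by a factor of $\nu$, at the price of a factor of $\nu$ in the rank.

\begin{lemma}\label{lem:pack}
Let $f_1,f_2,\dots$ be finitely many forms of rank $\rho$ that vanish at $c^*$ and together involve only $c_0$ and $g$ other coordinates. Let $p_1,p_2,\dots$ be distinct primes, one for each form, with product $Q$. Let $\nu\ge1$ be an integer, and put $Z=\lceil Q^{1/\nu}\rceil$ and $h_{\max}=\rho\nu(g+1)^2Z$. Given one integer of advice $h\in[0,h_{\max}]$, one can compute in polynomial time a form $F$ of rank $\rho\nu+1$ in the same coordinates such that
\[
F(c^*)=0,\qquad F\equiv f_i\pmod{p_i}\ \text{ for all }i,\qquad \|F\|\le2h_{\max}Q .
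\]
\end{lemma}

\begin{proof}
For each $e\in[\rho]$, choose $\alpha_e$ and $\beta_e$ with entries in $[0,Q)$ that agree modulo each $p_i$ with the corresponding vectors of $f_i$. Write $\alpha_e=\sum_{u=0}^{\nu-1}Z^u\alpha_{e,u}$, where $\alpha_{e,u}$ has entries in $[0,Z)$. Let $\beta_{e,u}$ be $Z^u\beta_e$ with its entries reduced modulo $Q$ to $[0,Q)$. Define
\[
G(c)=\sum_{e,u}(\alpha_{e,u}^\top c)(\beta_{e,u}^\top c).
\]
Modulo $Q$, the matrix of $G$ is $\sum_e\alpha_e\beta_e^\top$, so $G\equiv f_i\pmod{p_i}$. It follows that $Q$ divides $G(c^*)$. Since $c^*$ is Boolean, $0\le G(c^*)\le\|G\|\le h_{\max}Q$. Take $h=G(c^*)/Q$ and $F(c)=G(c)-hQc_0^2$.
\end{proof}

\subsection{A Tree of Tests}
\label{subsec:tree}

Packing all of the $q_i$ at once would take $m$ distinct primes. Then $\log Q$ would be at least of order $m\log m$, and $\nu$ would have to exceed $\log m$. We avoid this loss by packing in $J$ stages, so that small primes can be reused.

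Recall that $m$ is a power of two. Put $g_J=m$. For $\ell=J,\dots,2$, let $g_{\ell-1}$ be the least power of two that is at least $\log g_\ell$. Put $g_0=1$, and define
\[
\omega=\log g_1,\qquad \lambda_\ell=\omega^{2\ell}g_{\ell-1},\qquad \nu=\omega^{2J+1}.
\]
Then $\omega\to\infty$ and $\omega=O(\log^{(J)}n)$. For $\ell\ge1$ we also have
\begin{equation}\label{eq:sizes}
\omega\le\log g_\ell\le\omega g_{\ell-1}\le\lambda_\ell/\omega .
\end{equation}
The \emph{nodes} at level $\ell$ are the consecutive intervals of length $g_\ell$ that partition $[m]$. They form a tree under inclusion. The leaf $\{i\}$ carries the single form $q_i$.

A node at level $\ell\ge1$ carries $B$ forms. Its $t$-th form is obtained by applying Lemma~\ref{lem:pack} to all the forms of all its children. The primes are drawn uniformly, without replacement, from those in $(2^{\lambda_\ell},2^{\lambda_\ell+1})$. The draws are independent for different pairs $(\ell,t)$, but all nodes at level $\ell$ use the same ordered list for their $t$-th form. Rejection sampling produces these lists in polynomial time, except with negligible probability. We denote the forms of the root by $F_1,\dots,F_B$.

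All forms at level $\ell$ have the same rank, which is at most $(2\nu)^\ell=\omega^{O(1)}$. At level $\ell\ge1$ we have $\log Q=O(\omega^{2\ell}g_\ell)$. Hence every form $f$ at level $\ell\ge0$ satisfies
\begin{equation}\label{eq:height}
\log\|f\|=O(\omega^{2\ell}g_\ell).
\end{equation}
The advice for one form has $(\log Q)/\nu+O(\log g_\ell)=O(g_\ell/\omega)$ bits. Summing over the tree, the total length of this advice is
\begin{equation}\label{eq:advice3}
O(m/\omega)=o(n)\ \text{bits}.
\end{equation}

\subsection{Soundness at One Node}
\label{subsec:primes}

A constant number of equations cannot force an arbitrary real vector to be Boolean. By Lemma~\ref{lem:frame}, however, we only need them to work on spaces of dimension at most $R$ that have a short description.

Let $\cG$ be a node. A \emph{small frame} on $\cG$ is an integer matrix $U$ with $R$ columns and rows indexed by $\{0\}\cup\cG$, with the following two properties. Row $0$ is $(1,0,\dots,0)$. There are integers $e_i\ge0$ with $\sum_{i\in\cG}e_i\le4|\cG|$ such that the entries of row $i$ are at most $b^{e_i}$ in absolute value. We say that a symmetric matrix $X$ \emph{satisfies} a node if $f[X]=0$ for every form $f$ of that node, and that it \emph{violates} the node otherwise.

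\begin{lemma}\label{lem:node}
With probability $1-o(1)$ over the primes, the following holds for every node $\cG$ other than a leaf, every small frame $U$ on $\cG$, and every real symmetric $R\times R$ matrix $S$. If $USU^\top$ satisfies $\cG$, then it violates at most a $1/\omega$ fraction of the children of $\cG$.
\end{lemma}

\begin{proof}
Fix a level $\ell\ge1$ and the primes at lower levels, and write $g=g_\ell$ and $\lambda=\lambda_\ell$. Up to relabeling the coordinates, the forms of a node and of its children are determined by the primes and by the restriction of $x^*$ to the node. There are at most $2^g$ such restrictions. There are at most $2^{5g}3^{Rg}b^{4Rg}=2^{O(g)}$ small frames. Fix one restriction and one frame $U$.

Call $S$ \emph{bad} if $USU^\top$ violates more than a $1/\omega$ fraction of the children. Let $\cK_t$ be the space of symmetric $S$ for which the first $t$ forms of the node vanish at $USU^\top$. Suppose that $\cK_B$ contains a bad matrix. Then $\cK_B\ne0$, while $\dim\cK_0=B$. So for some $t\in[B]$,
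\begin{equation}\label{eq:stall}
\cK_{t-1}\text{ contains a bad matrix}\quad\text{and}\quad\cK_t=\cK_{t-1}.
\end{equation}
We bound the probability of~\eqref{eq:stall}, conditioned on the first $t-1$ lists of primes.

By~\eqref{eq:height} and Cramer's rule, $\cK_{t-1}$ has an integer basis whose entries have size $2^{O(\omega^{2\ell}g)}$. The children have at most $Bg$ forms in total. By Schwartz--Zippel, there is a combination $S$ of this basis, with coefficients in $\{0,\dots,Bg\}$, at which every child form is nonzero unless it vanishes on all of $\cK_{t-1}$. If $\cK_{t-1}$ contains a bad matrix, then $S$ is bad. In that case more than $g/(\omega g_{\ell-1})$ child forms $f$ take a nonzero integer value $f[USU^\top]$. Each of these values has size $2^{O(\omega^{2\ell}g)}\le2^{g^2}$, and so it has at most $g^2$ prime factors. None of this depends on the $t$-th list of primes.

If $\cK_t=\cK_{t-1}$, the $t$-th form of the node vanishes at the integer matrix $USU^\top$. By the congruences of Lemma~\ref{lem:pack}, each of the nonzero values above is then divisible by the prime assigned to it. The primes are drawn from a set of size at least $2^{0.9\lambda}$, and~\eqref{eq:sizes} gives $Bg\le g^2\le2^{\lambda/10}$. If we reveal these primes in turn, each divides its value with conditional probability at most $2^{-\lambda/2}$. Thus~\eqref{eq:stall} has probability at most
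\[
2^{-\lambda g/(2\omega g_{\ell-1})}\le2^{-\omega g/2}.
\]
A union bound over $t$, the restrictions and the frames gives $2^{O(g)-\omega g/2}=o(1)$. There are only $J$ levels.
\end{proof}

\subsection{Complete Guarantee for the Test}
\label{subsec:testguarantee}

Assume the event of Lemma~\ref{lem:node}. The test works in two stages. It first enforces most of the equations $q_i=0$. This makes a solution an integer vector with mostly small entries, and the congruences then enforce the remaining equations.

\begin{proposition}[Soundness of the test]\label{prop:test}
The following statements hold.
\begin{enumerate}
\item[(a)] For every admissible $T$ there is a set $I\subset[m]$ with $|I|\ge m-\theta k$ and the following property. If a symmetric matrix $X\in\cV_T\otimes\cV_T$ has $F_t[X]=0$ for all $t$, then $q_i[X]=0$ for all $i\in I$.
\item[(b)] Let $c\in\cV$ have $c_0=1$ and $F_t(c)=0$ for all $t$. If all but at most $\theta k$ coordinates of $c$ are in $\{0,1\}$, then $c=c^*$.
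\end{enumerate}
\end{proposition}

\begin{proof}
Given a set $E$ with $|E|\le\theta k$, call a node $\cG$ \emph{tame} if $\sum_{i\in\cG}\dep(i)\le4|\cG|$, and \emph{wild} otherwise. The maximal wild nodes are disjoint. By~\eqref{eq:depth},
\begin{equation}\label{eq:wild}
\text{the wild nodes together cover at most $|E|/3$ coordinates.}
\end{equation}

For (a), take $E$ and $U$ from Lemma~\ref{lem:frame}. On each tame node, $U$ restricts to a small frame. Let $\cK$ be the space of symmetric $X\in\cV_T\otimes\cV_T$ that satisfy the root, and let $I$ be the set of $i$ for which $q_i$ vanishes on $\cK$. Choose $X\in\cK$ with $q_i[X]\ne0$ for all $i\notin I$. We can write $X=USU^\top$ with $S$ symmetric.

For $i\notin I$, the path from the root to $\{i\}$ passes from a satisfied node to a violated child. By Lemma~\ref{lem:node}, the violated children of satisfied tame nodes cover at most $m/\omega$ coordinates at each level. Together with~\eqref{eq:wild}, this gives
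\[
m-|I|\le\theta k/3+Jm/\omega\le\theta k .
\]

For (b), let $E$ be the set of $i$ with $c_i\notin\{0,1\}$, and peel it. We have $H_1x=H_1x^*$, and the entries of $H_1x^*$ are integers in $[0,b/2]$. A private row writes $c_i$, for $i\in E$, as such an entry minus at most $b/2$ coordinates of smaller depth. By induction, every $c_i$ is an integer with $|c_i|\le b^{\dep(i)}$.

Suppose that $E$ is not empty. By~\eqref{eq:wild}, some $i\in E$ belongs only to tame nodes. We show that $cc^\top$ satisfies every node on the path from the root to $\{i\}$. It satisfies the root by assumption. Suppose that it satisfies the node at level $\ell\ge1$, and let $f$ be a form of the next node on the path. By Lemma~\ref{lem:pack}, the integer $f(c)$ is divisible by a prime larger than $2^{\lambda_\ell}$. On the other hand, tameness and~\eqref{eq:height} give
\[
|f(c)|\le\|f\|\,b^{8g_{\ell-1}}\le2^{O(\omega^{2\ell-2}g_{\ell-1})}<2^{\lambda_\ell}.
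\]
Hence $f(c)=0$. At the leaf we obtain $q_i(c)=0$, which contradicts $i\in E$. So $c$ is a Boolean solution of the basic equations with $c_0=1$, and $c=c^*$.
\end{proof}

\section{From the Test to a Hard Dataset}
\label{sec:dataset}

Section~\ref{subsec:code} linearizes the equations $F_t=0$. Section~\ref{subsec:points} turns the resulting space into a dataset in general position, and Section~\ref{subsec:complete} proves the main theorem.

\subsection{A Linear Space with One Sparse Direction}
\label{subsec:code}

Write $F_t(c)=\sum_e(\alpha_{t,e}^\top c)(\beta_{t,e}^\top c)$. Let $P$ be the matrix whose rows are all the vectors $\alpha_{t,e}$ and $\beta_{t,e}$, followed by $R$ random rows with independent entries uniform in $[4^m]$. It has $p=\omega^{O(1)}$ rows.

Since $\dim\cV_T\le R$, Schwartz--Zippel shows that $P$ fails to be injective on a given $\cV_T$ with probability at most $R/4^m$. There are at most $2^m$ sets $T$. With probability $1-o(1)$, $P$ is therefore injective on $\cV_T$ for every admissible $T$, and we assume this.

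We regard a tensor $Y\in\reals^{m+1}\otimes(\reals^p)^{\otimes R}$ as a matrix with rows indexed by $\{0\}\cup[m]$ and with $w=p^R$ columns. Its \emph{weight} is the number of nonzero rows with index in $[m]$. The product $PY$ is a tensor in $(\reals^p)^{\otimes(R+1)}$, and we label its indices by the rows of $P$. Let $\cC$ be the space of all $Y$ such that
\begin{enumerate}
\item[(i)] every column of $Y$ lies in $\cV$;
\item[(ii)] the tensor $PY$ is symmetric;
\item[(iii)] $\sum_e(PY)(\alpha_{t,e},\beta_{t,e},i_3,\dots,i_{R+1})=0$ for all $t$ and all $i_3,\dots,i_{R+1}$.
\end{enumerate}
These conditions are linear, and an integer basis of $\cC$ can be computed in polynomial time from the advice. The space contains
\[
Y^*=c^*\otimes(Pc^*)^{\otimes R}.
\]
Since $Pc^*\ne0$, the nonzero rows of $Y^*$ in $[m]$ are exactly those in $\supp x^*$. In particular, $Y^*$ has weight $k$.

\begin{proposition}[Uniqueness of the sparse direction]\label{prop:code}
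Every $Y\in\cC$ of weight at most $Kk$ is a multiple of $Y^*$.
\end{proposition}

\begin{proof}
Choose an admissible $T$ that contains the nonzero rows of $Y$ in $[m]$, and write $V=\cV_T$ and $r=R+1$. By (i), the columns of $Y$ lie in $V$. By (ii), it follows that $PY\in(PV)^{\otimes r}$. Since $P$ is injective on $V$, there is a symmetric tensor $\Lambda\in V^{\otimes r}$ with
\[
PY=P^{\otimes r}\Lambda,\qquad Y=(\mathrm{Id}\otimes P^{\otimes R})\Lambda .
\]
We regard $\Lambda$ as a linear functional on homogeneous polynomials of degree $r$ on $V$. The rows of $P$ span the dual space $V^*$. Condition (iii) therefore says that $\Lambda(F_t\,\phi)=0$ for every homogeneous $\phi$ of degree $r-2$.

For such a $\phi$, the symmetric matrix $X$ with entries $X_{ii'}=\Lambda(c_ic_{i'}\phi)$ lies in $V\otimes V$ and has $F_t[X]=0$ for all $t$. Proposition~\ref{prop:test}(a) gives a set $I$, independent of $\phi$, such that
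\begin{equation}\label{eq:ideal}
\Lambda(q_i\,\phi)=0\qquad\text{for all $i\in I$ and all $\phi$ of degree $r-2$.}
\end{equation}

The functionals $c_0$ and $c_i$, $i\in I$, span $V^*$. Indeed, if they all vanish at $(c_0,x)\in V$, then $H_1x=0$ and $|\supp x|\le\theta k$. A nonempty set of this size has an element with a private row, so $x=0$. The functional $c_0$ is nonzero on $V$ because $c^*\in V$. We may thus choose a basis $c_0,\xi_1,\dots,\xi_u$ of $V^*$, where $u\le R-1=r-2$ and each $\xi_e$ is a coordinate with index in $I$.

For $\beta\in\{0,1\}^u$, let $c^\beta\in V$ be the point with $c_0=1$ and $\xi=\beta$, and let
\[
\pi_\beta=\prod_{e:\,\beta_e=1}\xi_e\prod_{e:\,\beta_e=0}(c_0-\xi_e).
\]
Consider a monomial of degree $r$ in this basis, and let $S$ be the set of $e$ for which it contains $\xi_e$. Modulo the polynomials $\xi_e(\xi_e-c_0)$, it is congruent to
\[
c_0^{r-|S|}\prod_{e\in S}\xi_e=c_0^{r-u}\sum_{\beta:\ \beta_e=1\text{ for }e\in S}\pi_\beta .
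\]
Put $\gamma_\beta=\Lambda(c_0^{r-u}\pi_\beta)$. By~\eqref{eq:ideal} and linearity,
\begin{equation}\label{eq:atoms}
\Lambda(f)=\sum_\beta\gamma_\beta f(c^\beta)\qquad\text{for every homogeneous $f$ of degree $r$.}
\end{equation}

Let $q$ be one of the $F_t$, or one of the $q_i$ with $i\in I$. Taking $f=q\,c_0^{r-u-2}\pi_\beta$ in~\eqref{eq:atoms} gives $\gamma_\beta\,q(c^\beta)=0$. If $\gamma_\beta\neq0$, then $c^\beta$ satisfies the hypotheses of Proposition~\ref{prop:test}(b), so $c^\beta=c^*$. Hence $\Lambda$ is a multiple of $(c^*)^{\otimes r}$, and $Y$ is a multiple of $Y^*$.
\end{proof}

\subsection{Points in General Position}
\label{subsec:points}

We now bring in the parameters $s$ and $C$, and choose
\[
K=\lceil4(s+1)\ln(4C)\rceil,\qquad d=16C(m+1)w,\qquad N=Cd .
\]
Let $d_0=\dim\cC$, so that $d_0\le d/2$. Let $\sigma=\lfloor M/(2(s+1))\rfloor$. Since $M>K$, we have $\sigma\ge M/(4(s+1))$.

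We generate $N$ points independently. For the $i$-th point, draw $\sigma$ independent uniform elements of $[m]$, and call the resulting set $S_i$. Let $\varphi_i\in\cC^*$ be a random linear combination of the entries of $Y$ in the rows indexed by $S_i$. The first $d_0$ coordinates of the point are the values of $\varphi_i$ on our integer basis of $\cC$, and the other $d+1-d_0$ coordinates are random. All random coefficients and coordinates are independent and uniform in $[4^N]$.

Let $v_*\in\reals^{d+1}$ consist of the coordinates of $Y^*$ in this basis, followed by zeros. Its inner product with the $i$-th point is $\varphi_i(Y^*)$.

\begin{lemma}\label{lem:points}
With probability $1-o(1)$, these points form an $(s,C)$-instance with $L_*=v_*^\perp$.
\end{lemma}

\begin{proof}
Call $i$ \emph{marked} if $S_i$ meets $\supp x^*$. Unmarked points lie on $v_*^\perp$. The probability of being marked is between $1/M$ and $\sigma/M\le1/(2(s+1))$. With probability $1-o(1)$, the number of marked indices is therefore between $1$ and $N/(s+1)$.

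A fixed set of $Kk$ rows is missed by $S_i$ with probability $(1-K/M)^\sigma\le1/(4C)$. By Hoeffding's inequality, it is missed by more than $d/2$ of the sets $S_i$ with probability at most $e^{-d/(8C)}\le e^{-2m}$. There are at most $2^m$ sets of rows. So, with probability $1-o(1)$,
\begin{equation}\label{eq:hit}
\text{every set of at least $Kk$ rows meets all but at most $d/2$ of the $S_i$.}
\end{equation}
Fix sets $S_i$ with both properties.

Take any $d+1$ indices, at least one of them marked. The determinant of the corresponding points is a polynomial of degree at most $d+1$ in the remaining random numbers. We show that this polynomial is not zero by choosing values for them.

At a marked index, let $\varphi_i$ be a single entry that is nonzero at $Y^*$. Suppose that fewer than $d_0$ independent functionals have been chosen so far. They all vanish at some nonzero $Y\in\cC$, and the first choice ensures that $Y$ is not a multiple of $Y^*$. By Proposition~\ref{prop:code}, $Y$ has weight greater than $Kk$. By~\eqref{eq:hit} and $d_0\le d/2$, some unused index $i$ among our $d+1$ has a nonzero row of $Y$ in $S_i$. Let $\varphi_i$ be an entry of that row that is nonzero at $Y$. It is independent of the earlier functionals. After $d_0$ steps we have a basis of $\cC^*$. Give these $d_0$ points zeros in the last $d+1-d_0$ coordinates, and give the other points distinct coordinate vectors there. The determinant is then nonzero.

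By Schwartz--Zippel and a union bound, all such determinants are nonzero with probability at least $1-2^N(d+1)/4^N$. In that case no marked point lies on $v_*^\perp$, since it is independent of any $d$ unmarked points. The outliers are thus exactly the marked points, and Definition~\ref{def:instance} is satisfied.
\end{proof}

\subsection{Complete Lower Bound}
\label{subsec:complete}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that such an algorithm exists. Take $K$ as in Section~\ref{subsec:points}, take $J=j+1$, and let $\delta>0$ be arbitrary. Given a uniquely solvable zero-one system, draw $H_1$, $H_2$, the primes and the random rows of $P$.

By~\eqref{eq:advice1}, \eqref{eq:advice2} and~\eqref{eq:advice3}, the advice has at most $2^{3\delta n}$ possible values, and they are easy to enumerate. For each value, build $\cC$ and the dataset in polynomial time. Run the algorithm on the dataset, and stop it if it exceeds its time bound. If it returns a hyperplane, read the first $d_0$ coordinates of a normal vector as an element of $\cC$. Check whether the nonzero rows of this element encode a solution of the system.

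The events assumed in Sections~\ref{sec:linear}--\ref{sec:dataset} hold together with probability at least $0.98-o(1)$. When they do, the correct advice is on our list and produces an $(s,C)$-instance. The algorithm then finds $Y^*$ up to scale, and hence $x^*$, with probability at least $2/3$. The overall probability of success exceeds $1/2$.

The dimension satisfies
\[
n\le d\le n\,\omega^{O(1)}\le n\,(\log^{(j+1)}n)^{O(1)},
\]
so $d/\log^{(j)}d=o(n)$. The total running time is $2^{3\delta n+o(n)}$. In terms of the number of unknowns before padding, this is $O(2^{7\delta n})$. Since $\delta$ was arbitrary, Lemma~\ref{lem:start} shows that ETH is false.
\end{proof}

\section{Comparison with Existing Theoretical Results}
\label{sec:comparison}

Table~\ref{tab:compare} places Theorem~\ref{thm:main} next to known guarantees for hyperplanes. Each efficient method in the table either needs an SNR that grows with $d$ or assumes a special inlier distribution. The theorem shows that general position cannot replace such an assumption, even if one allows time $2^{d^{0.99}}$ or $2^{d/\log\log d}$.

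\begin{table}[!ht]
\footnotesize
\centering
\begin{tabular}{|l|l|l|l|}\hline
\textbf{Method} & \textbf{Assumption} & \textbf{SNR} & \textbf{Time}\\ \hline\hline
Hardt and Moitra~\cite{HM13} & general position & $>d$ & polynomial\\ \hline
Spherized gradient descent~\cite{ML19} & spherical condition number $\kappa$ & $>\sqrt3\,d\kappa$ & $O(NDd)$ per step\\ \hline
Sum of squares~\cite{RY20,BK21} & Gaussian-like inliers, large $N$ & constant & polynomial\\ \hline
RANSAC~\cite{FB81,ML19}, see~\eqref{eq:ransac} & $(s,C)$-instance & $\ge s$ & $e^{2d/s}$ trials\\ \hline\hline
Any algorithm (this work) & $(s,C)$-instance, ETH & $\ge s$, $s$ fixed & more than $2^{d/\log^{(j)}d}$\\ \hline
\end{tabular}
\caption{Recovery of a hyperplane, $D=d+1$. The last row holds for every fixed $j$.}
\label{tab:compare}
\end{table}

\section{Generalization to Related Estimation Problems}
\label{sec:general}

The promise of Definition~\ref{def:instance} is preserved by invertible integer linear maps. We use this to transfer the lower bound to approximate recovery in Section~\ref{subsec:approx}, and to affine subspaces and regression in Section~\ref{subsec:affine}.

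\subsection{Approximate Recovery}
\label{subsec:approx}

\begin{corollary}
Theorem~\ref{thm:main} remains true if the algorithm only has to return a $d$-subspace $\hat L$ with $\theta_1(\hat L,L_*)\le\pi/5$.
\end{corollary}

\begin{proof}
We use such an algorithm to decide whether a given $x\in\cX$ is an inlier. Let $\Gamma$ be an integer bound on the norms of the data points. By Hadamard's inequality, $L_*$ has an integer normal vector $v$ with $\|v\|_2\le\Gamma^d$. Put $G=\mathrm{Id}+100\Gamma^dxx^\top$, and apply $\det(G)G^{-1}$ to the dataset. The result is an $(s,C)$-instance with normal vector
\[
Gv=v+100\Gamma^d(x^\top v)x .
\]
If $x$ is an inlier, this vector is orthogonal to $x$. Otherwise $|x^\top v|\ge1$, and it is within angle $0.02$ of the line through $x$. An estimate with error at most $\pi/5$ distinguishes the two cases. Majority votes over $O(\log N)$ runs for each point identify all the inliers, and they span $L_*$.
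\end{proof}

\subsection{Affine Subspaces and Regression}
\label{subsec:affine}

Given an $(s,C)$-instance, choose an integer vector $u$ that is orthogonal to no data point, and replace each $x$ by $x/(u^\top x)$. The new points lie in a $d$-dimensional affine space, and linear independence becomes affine independence. The inliers lie in general position on an affine hyperplane of this space, which determines $L_*$. The lower bound therefore holds for affine RSR as well.

For regression, call a matrix $W\in\ints^{N\times d}$ \emph{generic} if any $d$ of its rows are independent. An estimator $\hat\beta(W,y)$ is \emph{equivariant} if $\hat\beta(W,ty+W\gamma)=t\hat\beta(W,y)+\gamma$ for all $t>0$ and $\gamma\in\reals^d$.

\begin{corollary}
Fix $\epsilon>0$ and integers $C\ge4$ and $j\ge1$, and assume ETH. Consider generic matrices $W$ with $N=Cd$ rows. Neither of the following can be done by a bounded-error algorithm in time $2^{d/\log^{(j)}d}$ times a polynomial in the input length.
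\begin{enumerate}
\item[(a)] Recovering $\beta$ from $W$ and $y=W\beta+z$, for every $z$ with at most $\epsilon N$ nonzero entries.
\item[(b)] Computing an equivariant estimator that, for each generic $W$, stays bounded when up to $\epsilon N$ responses are changed arbitrarily.
\end{enumerate}
\end{corollary}

\begin{proof}
Take an $(s,C)$-instance with $s\ge1/\epsilon$. Apply a random square matrix with entries uniform in $[4^N]$, and write the image of the $i$-th point as $(W_i,y_i)\in\ints^d\times\ints$. Any $d$ data points are independent. By Schwartz--Zippel, with probability $1-o(1)$ the map is invertible and $W$ is generic. The image of $L_*$ then projects onto $\reals^d$, so it is the graph of a linear function $\beta$. The vector $y-W\beta$ is supported on the outliers. This proves (a).

For (b) we use the exact fit argument of~\cite{RL87}. If $z$ has at most $\epsilon N$ nonzero entries, then $\hat\beta(W,tz)=t\hat\beta(W,z)$ stays bounded as $t\to\infty$. Hence $\hat\beta(W,z)=0$ and $\hat\beta(W,W\beta+z)=\beta$. The estimator therefore solves the problem in (a).
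\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Under ETH, RSR with a constant fraction of adversarial outliers takes nearly exponential time, even when the data have no degeneracy other than the subspace being sought. In this setting, no algorithm improves the exponent of RANSAC by even an iterated logarithm.

Several questions remain. Our bound falls just short of $2^{\Omega(d)}$. A test like that of Section~\ref{sec:test} with forms of constant rank would close this gap. Our constants also depend on $s$, so we have not shown that the factor $1/s$ in~\eqref{eq:ransac} is optimal. In particular, we do not know whether polynomial time requires an SNR of order exactly $d/\log d$.

Our instances have $N=Cd$ points, with $C$ an arbitrarily large constant. Repeating points gives any larger sample size but destroys general position. It would be interesting to know whether, say, $d^2$ inliers in general position make the problem substantially easier. Finally, the coordinates of our points have polynomially many bits, and we make no claim about their conditioning. The theorem thus leaves room for faster algorithms when the inliers permeate the subspace in a quantitative sense.

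\end{document}
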